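# How much imprecision ends miscoordination? Sharp thresholds for learning in potential games with the imprecise Dirichlet model

Claude

*Autonomous unpublished manuscript*

**Abstract**

We consider fictitious play in which every player models each opponent by a near-vacuous imprecise Dirichlet model of prior strength $r>0$. He picks at random among his optimal pure strategies, each with a chance bounded away from zero. We determine for which $r$ play is almost surely absorbed at a strict equilibrium in every finite game of a given class. For regular weighted potential games with two or more players, this holds if and only if $r\ge 1/2$. For two-player ordinal potential games without payoff ties, it holds if and only if $r\ge 1$. For ordinal potential games without ties and with three or more players, it holds for no $r$.

*Key words:* fictitious play, imprecise Dirichlet model, potential games, miscoordination, absorption

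*MSC:* 91A26, 91A14, 62F15

## 1 Introduction

This paper is about the one free parameter in the learning model of Quaeghebeur and de Cooman [11]. In that model, a player describes his opponent by an imprecise Dirichlet model or IDM [15], and may use a best reply to any of the expected strategies it allows. The parameter is the prior strength $r$, the number of imaginary rounds whose outcome he leaves unspecified.

Classical fictitious play can miscoordinate forever. In the battle of the sexes, both players may keep switching at the same moments, so that their frequencies converge to the mixed equilibrium although they never coordinate [3]. Quaeghebeur and de Cooman illustrate, for $r=1/2$, that the freedom of choice left by the IDM makes this cycle likely to break. They give no general statement.

Is there one, and does it depend on $r$? The imprecision after $t$ rounds is of order $1/t$ whatever $r$ is, so the usual continuous-time approximation cannot distinguish between values of $r$. We show that they nevertheless behave differently. Suppose the players choose at random among their optimal pure strategies, in the sense of Sec. 3.2. The table gives the exact condition under which play ends, with chance 1, in the repetition of a strict equilibrium in *every* game of the class.

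| | two players | three or more players |
|---|---|---|
| regular weighted potential games | $r\ge 1/2$ | $r\ge 1/2$ |
| tie-free ordinal potential games | $r\ge 1$ | no $r$ |

How does this compare with what is known? Monderer and Shapley [9] proved that the frequencies of fictitious play approach the equilibria of a game with identical interests, which does not exclude miscoordination. Convergence to pure equilibria is known when two players move *alternately* in a tie-free ordinal potential game [1]. It is also known in *continuous time*, from almost every initial condition, in regular potential games [12]. Other remedies use nearly best replies [2], smoothed replies [4,14] or inertia [7].

Our players move simultaneously, in discrete time, and only ever use exact best replies to beliefs in their IDM. To our knowledge, neither the absorption results nor the matching lower bounds were known in this setting.

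We fix notation in Sec. 2 and describe the learning model in Sec. 3. Sec. 4 shows that the conditions in the table are sufficient, and Sec. 5 that they are necessary. We conclude in Sec. 6. The proofs are in the Appendix.

## 2 Basic concepts and notation

There are $N\ge2$ players. Player $i$ has a finite set $S^i$ of pure strategies, which we identify with the vertices of his simplex $\Sigma^i$ of mixed strategies. We write $S=\prod_iS^i$ and $\Sigma=\prod_i\Sigma^i$. The payoffs $u^i$, and all other functions on $S$, are extended multilinearly.

The profile played in round $t$ is $s_t$. The *counts* after $t$ rounds are $n_t=s_1+\dots+s_t$, and the *frequencies* are $\nu_t=n_t/t$. A *run* is a maximal sequence of consecutive rounds with the same profile. Play is *absorbed* if one strict equilibrium is played in all rounds from some round on.

A function $\Phi$ on $S$ is an *ordinal potential* if every unilateral deviation changes $\Phi$ and the deviator's payoff by amounts of the same sign. It is a *weighted potential* if these amounts are proportional, with a positive factor that depends only on the player [10]. In the latter case, replacing every $u^i$ by $\Phi$ changes no best reply.

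A game is *tie-free* if a player's pure strategies have distinct payoffs against each pure profile of his opponents.

For an equilibrium $p$, let $T_p$ be the space of vectors $w=(w^i)_i$ such that each $w^i$ sums to zero and vanishes outside the support of $p^i$. A weighted potential game is *regular* if, at every equilibrium $p$,

- **(R1)** every pure best reply to $p^{-i}$ lies in the support of $p^i$, for every $i$;
- **(R2)** the Hessian of $\Phi$ at $p$ is nondegenerate on $T_p$.

Swenson, Murray and Kar [13] show that this is equivalent to Harsanyi's regularity, and that almost every weighted potential game is regular. A regular game has finitely many equilibria [13].

## 3 Choosing among optimal strategies

### 3.1 Assessments

All players use the same prior strength $r>0$, called $r_0$ in [11]. After $t$ rounds, the set of expected strategies of player $k$ is

$$\mu_t^k=\Big\{\frac{n_t^k+r\rho}{t+r}:\rho\in\Sigma^k\Big\}=\Big\{\sigma\in\Sigma^k:\sigma\ge\frac{n^k_t}{t+r}\Big\}.$$

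A pure strategy of player $i$ is *optimal* after $t$ rounds if it is a best reply to some element of $\prod_{k\ne i}\mu_t^k$. For two players this is the maximality criterion of [11, Sec. 4.3]. For more players it is the version with a separate IDM for each opponent suggested in [11, Sec. 6].

A move is *forced* if only one pure strategy is optimal. A history is *compatible* if all its moves are optimal.

### 3.2 Behavior rules

The model leaves the choice among optimal strategies unspecified. We call the players' behavior rules *open* if there is an $\varepsilon>0$ such that, after every history:

- each optimal pure strategy is chosen with chance at least $\varepsilon$;
- no other pure strategy is chosen;
- the players choose independently.

The chances may otherwise depend on the history in any way. Uniform choice is an example. Under open rules, every finite compatible history has positive chance.

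### 3.3 Looking ahead

For $t\ge1$, every $s\in S$ and every $k$,

$$\frac{n_t^k+\theta s^k}{t+\theta}\in\mu_t^k\qquad\text{whenever }0\le\theta\le r.\tag{1}$$

So a player may act as if he had already seen a fraction $\theta$ of the coming round. He cannot foresee that round, but under open rules he has a positive chance of acting as if he could.

With $\theta=1$, two players can imitate alternating play. The role of $\theta=1/2$ comes from the identity behind the implicit midpoint rule of numerical analysis: a quadratic function $Q$ satisfies $Q(w+v)-Q(w)=\nabla Q(w+v/2)\cdot v$.

## 4 Absorption results

### 4.1 Two players

**Theorem 1 (absorption for two players)** *Consider a tie-free two-player game and open behavior rules. Assume that either*

*(a) the game has a weighted potential and $r\ge1/2$, or*

*(b) the game has an ordinal potential and $r\ge1$.*

*Then play is absorbed with chance 1. Moreover, there is a $q>0$, depending only on the game, $r$ and $\varepsilon$, such that for every $k\ge1$ the chance of more than $k(|S|+1)$ runs is at most $(1-q)^k$.*

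A $2\times2$ game with two strict equilibria is a tie-free weighted potential game. So in the battle of the sexes of [11, Fig. 8], where $r=1/2$, open rules end the miscoordination permanently with chance 1.

The proof shows that, from every history, the players have a chance at least $q$ of following a path on which each change of profile raises the potential. This type of argument is familiar from Young [16]. In case (b), the path is Berger's alternating process [1], which obeys the improvement principle of Monderer and Sela [8]. For case (a), we prove an improvement principle that needs only half a round of lookahead.

### 4.2 Any number of players

The improvement principle is not available for more than two players, but the constant $1/2$ remains valid.

**Theorem 2 (absorption in weighted potential games)** *Consider a regular weighted potential game with any number of players, and open behavior rules. If $r\ge1/2$, then play is absorbed with chance 1.*

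## 5 Persistent cycles

Each result in this section gives a finite compatible history none of whose compatible continuations is absorbed. Absorption therefore fails with positive chance under *all* open rules. The examples extend to more players by adding players who have a strictly dominant strategy and interact with nobody.

### 5.1 Less than half a round

**Theorem 3 (miscoordination below $1/2$)** *The two-player game with common payoff matrix*

$$\begin{pmatrix}8&12&7&2\\12&8&5&1\\7&5&4&3\\2&1&3&0\end{pmatrix}$$

*is tie-free and regular. For every $r\in(0,1/2)$, the opening $(3,3)$ is compatible. After it, all moves are forced, and play alternates between $(1,1)$ and $(2,2)$.*

The players then earn 8 in every round, while their frequencies converge to a mixed equilibrium worth 10. The strict equilibria are worth 12.

### 5.2 Less than one round

**Theorem 4 (miscoordination below $1$)** *For every $r\in(0,1)$ there are a tie-free two-player ordinal potential game and a finite compatible history after which all moves are forced, play is periodic, and both players switch in every round. If $K\ge3$ is an integer with $r<1-1/K$, then $2K^2+5$ pure strategies per player suffice.*

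In this construction, one player moves through strategies with large payoff differences while the other moves through nearly identical copies of one strategy. They exchange roles after half a period. The small differences between the copies are ordered so that the game has no improvement cycle.

### 5.3 Three players

**Theorem 5 (cycling for every prior strength)** *Let three players have pure strategies $\pm1$ and payoffs*

$$u^i(s)=-(5+4s^{i+2})\,s^1s^2s^3,$$

*with player indices taken modulo 3. This is a tie-free ordinal potential game. For every $r>0$ there is a finite compatible history along none of whose compatible continuations the frequencies converge.*

The cycle is that of Jordan's three-player matching pennies [6], also analyzed by Gaunersdorfer and Hofbauer [5]. We place it in an ordinal potential game and show that the freedom left by the IDM cannot break it.

## 6 Overview and conclusions

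Theorems 2 and 3 give the first row of the table in Sec. 1, and Theorems 1(b), 4 and 5 give the second. The value $r=1/2$ used in the battle of the sexes of [11] turns out to be the smallest that works in all regular weighted potential games. The customary values $r=1$ and $r=2$ [15] also work in all tie-free two-player ordinal potential games.

The thresholds concern every game in a class. The cycles of Theorems 3 and 4 use exact relations between payoffs, and we have not determined whether a smaller $r$ suffices for almost every game. Nor have we treated the other multiplayer model suggested in [11], in which one IDM describes all opponents jointly.

## A Appendix: proofs

### Proof of Theorem 1

For every history of length at least 1, we construct an infinite continuation by optimal moves, called its *guide*, along which $\Phi$ strictly increases whenever the profile changes.

*The guide in case (b).* After $t$ rounds, let $a$ be a best reply to $n_t^2$ and $b$ a best reply to $n_t^1+a$. Both are optimal by (1). In the next profile $(a',b')$, the strategy $a'$ is a best reply to $n_t^2+b$, and $b'$ is a best reply to $n_t^1+a+a'$. Subtracting the best-reply inequalities gives

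$$u^1(a',b)\ge u^1(a,b),\qquad u^2(a',b')\ge u^2(a',b).$$

As the game is tie-free, these are strict if $a'\ne a$ and if $b'\neq b$, respectively. So $\Phi(a',b')>\Phi(a,b)$ unless the profiles coincide.

*The guide in case (a).* We may assume that $u^1=u^2=\Phi$. After $t$ rounds, choose a maximizer $(a,b)$ of

$$G_t(a,b)=\Phi(a,n_t^2)+\Phi(n_t^1,b)+\tfrac12\Phi(a,b),$$

taking one with the largest $\Phi(a,b)$. Then $a$ is a best reply to $n_t^2+b/2$ and $b$ is a best reply to $n_t^1+a/2$, so both are optimal by (1). For every profile $(x,y)$,

$$G_{t+1}(x,y)=G_t(x,y)+\Phi(x,b)+\Phi(a,y).\tag{A.1}$$

Suppose the next profile $(a',b')$ differs from $(a,b)$. Expanding the definitions gives

$$\begin{aligned}\Phi(a',b')-\Phi(a,b)={}&[G_t(a,b)-G_t(a',b)]+[G_t(a,b)-G_t(a,b')]\\&+[G_{t+1}(a',b')-G_{t+1}(a,b')]+[G_{t+1}(a',b')-G_{t+1}(a',b)].\end{aligned}$$

All four brackets are nonnegative. Suppose they all vanish. Then $(a',b)$ and $(a,b')$ also maximize $G_t$, so neither has a larger potential than $(a,b)$. At least one has a smaller potential, because the game is tie-free. By (A.1), $G_{t+1}(a',b')<G_{t+1}(a,b)$, a contradiction. Hence $\Phi(a',b')>\Phi(a,b)$.

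*The chance of following a guide.* A guide has at most $|S|$ runs. Consider a run in which the opponent of player $i$ uses $b$. Let $d$ be the difference between the payoff vectors of two distinct pure strategies of $i$. If both are optimal after $t$ rounds, then

$$|d\cdot n_t^{-i}|\le r\|d\|_\infty .$$

During the run, $d\cdot n_t^{-i}$ changes by $d(b)\ne0$ in each round. So the inequality holds in at most $1+2r\|d\|_\infty/|d(b)|$ of its rounds.

Summing over runs, players and pairs of strategies, a guide has at most $C$ rounds with an unforced move, where $C$ depends only on the game and $r$. The guide is therefore followed forever with chance at least $q=\varepsilon^{2C}$.

Start a guide after round 1, and a new one after each round in which play departs from the current guide. The chance of at least $k$ departures is at most $(1-q)^k$. With fewer than $k$ departures there are at most $k(|S|+1)$ runs.

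So with chance 1 some profile $s$ is eventually repeated forever. The sets $\mu_t^i$ then shrink to $s^i$, and $s$ is an equilibrium by continuity. It is strict because the game is tie-free. $\square$

### Proof of Theorem 2

We may assume that all payoffs equal $\Phi$. A profile $s$ then consists of best replies to $\sigma$ exactly when it maximizes $\nabla\Phi(\sigma)\cdot s$. All elements of $\mu_t^k$ are within $O(1/t)$ of $\nu^k_t$. So along every compatible history,

$$\nabla\Phi(\nu_t)\cdot s_{t+1}\ge\max_{s\in S}\nabla\Phi(\nu_t)\cdot s-O(1/t).\tag{A.2}$$

*Step 1: the frequencies converge.* This step follows Monderer and Shapley [9]. The function $\Gamma(\sigma)=\max_s\nabla\Phi(\sigma)\cdot(s-\sigma)$ is Lipschitz and nonnegative on $\Sigma$, and it vanishes exactly at the equilibria. By (A.2),

$$\Phi(\nu_{t+1})-\Phi(\nu_t)\ge\frac{\Gamma(\nu_t)}{t+1}-O(1/t^2).$$

Hence $\sum_t\Gamma(\nu_t)/t<\infty$. Since $\Gamma(\nu_t)$ changes by $O(1/t)$ per round, it tends to 0. There are finitely many equilibria and $\nu_{t+1}-\nu_t\to0$, so $\nu_t$ converges to an equilibrium $p$.

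By (R1), play eventually stays in the set $S_p$ of pure profiles in the support of $p$. If $p$ is pure, it is strict and play is absorbed.

So fix an equilibrium $p$ that is not pure, and a history $h$ of length $t_0$. Let $E$ be the event that play starts with $h$, stays in $S_p$ afterwards, and satisfies $\nu_t\to p$. There are countably many such events, so it suffices to show that $E$ has chance 0. The constants below may depend on $p$ and $h$.

*Step 2: local coordinates.* Let $H$ be the Hessian form of $\Phi$ at $p$, and put

$$Q(w)=\tfrac12H(w,w),\qquad V=\{s-p:s\in S_p\}\subset T_p.$$

While play stays in $S_p$, the vector $n_t-tp$ stays in a fixed coset of $T_p$. By (R2), this coset contains a vector $z$ with $H(z,w)=0$ for all $w\in T_p$. For $t\ge t_0$, write

$$n_t=tp+z+w_t,\qquad v_t=s_{t+1}-p,$$

so that $w_t\in T_p$ and $w_{t+1}=w_t+v_t$.

The set $V$ spans $T_p$, and 0 is a convex combination of all its elements with positive weights. So by (R2), $\max_{v\in V}H(w,v)>0$ for all nonzero $w\in T_p$. By compactness there is a $c>0$ with

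$$\max_{v\in V}H(w,v)\ge c|w|\qquad(w\in T_p).\tag{A.3}$$

Since $\nabla\Phi(p)$ vanishes on $T_p$, Taylor's formula gives, for $v\in V$ and $\sigma=p+(z+y)/\tau\in\Sigma$,

$$\tau\,\nabla\Phi(\sigma)\cdot v=H(y,v)+O\big((1+|y|^2)/\tau\big).\tag{A.4}$$

*Step 3: what happens on $E$.* We have $Q(w_{t+1})-Q(w_t)=H(w_t,v_t)+Q(v_t)$. By (A.2)–(A.4), there is a constant $C>0$ with

$$Q(w_{t+1})-Q(w_t)\ge c|w_t|-C-C|w_t|^2/t.$$

Put $L=4C/c$ and $\bar Q=\max\{|Q(w)|:w\in T_p,\ |w|\le L\}$. On $E$ we have $w_t=o(t)$. So from some round on, $|w_t|>L$ implies $Q(w_{t+1})-Q(w_t)\ge c|w_t|/2$.

Suppose $|w_t|>L$ for all large $t$. Then $Q(w_t)\to\infty$, with increments at least a constant times $\sqrt{Q(w_t)}$. So $\sqrt{Q(w_t)}$ grows at least linearly, contradicting $w_t=o(t)$.

If $Q(w_t)>\bar Q$ in a sufficiently late round, then $|w_t|>L$ and $Q$ increases. By induction this persists forever, which we have just excluded. So on $E$,

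$$|w_t|\le L\ \text{ infinitely often},\qquad Q(w_t)>\bar Q\ \text{ only finitely often}.\tag{A.5}$$

*Step 4: guided rounds.* Call round $t+1$ *guided* if $s_{t+1}$ maximizes

$$\Phi\Big(\frac{n_t+s/2}{t+1/2}\Big)\quad\text{over }s\in S_p,$$

and has the largest $Q(s-p)$ among the maximizers. The point at which $\Phi$ is then evaluated is

$$\sigma_t=p+\frac{z+y_t}{t+1/2},\qquad y_t=w_t+\tfrac12v_t.$$

Suppose $w_t$ lies in a fixed bounded set and $t$ is large. Each $s_{t+1}^i$ is a best reply to $\sigma_t^{-i}$ within the support of $p^i$. By (R1) it is a best reply overall, since $\sigma_t$ is close to $p$. By (1) it is optimal. Moreover, (A.3) and (A.4) give

$$Q(w_{t+1})-Q(w_t)=H(y_t,v_t)\ge c|y_t|-O(1/t).\tag{A.6}$$

Let $4\delta$ be the smallest nonzero value of $|v+v'|$ for $v,v'\in V$. We claim that, for large $t$, if the rounds $t+1,\dots,t+N+1$ are guided, then $|y_{t+k}|\ge\delta$ for some $k\in\{0,\dots,N\}$.

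Suppose not. Since $y_{\tau+1}-y_\tau=(v_\tau+v_{\tau+1})/2$, the choice of $\delta$ gives $v_{t+k}=(-1)^kv$ and $y_{t+k}=y$, for fixed $v$ and $y$. So $p+v$ and $p-v$ are both pure profiles. Let $v^i$ be the component of $v$ for player $i$, padded with zeros. The nonzero $v^i$ form a basis of $T_p$, and we consider only these.

The function

$$f_i(x)=\nabla\Phi\big(p+x(z+y)\big)\cdot v^i$$

is a polynomial of degree at most $N-1$. Put $x_k=1/(t+k+1/2)$. Reversing the move of player $i$ in round $t+k+1$ changes the maximized quantity by $-(-1)^kx_kf_i(x_k)$. Hence $(-1)^kf_i(x_k)\ge0$. On the other hand, the $N$-th divided difference of $f_i$ vanishes:

$$\sum_{k=0}^N\frac{f_i(x_k)}{\prod_{l\ne k}(x_k-x_l)}=0.$$

The $k$-th denominator has sign $(-1)^k$, so every term is nonnegative and therefore zero. In particular, $f_i(x_0)=0$.

Reversing the move of player $i$ in round $t+1$ thus gives another maximizer. Multilinearity gives $H(v^i,v^i)=0$, so the tie-breaking rule yields

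$$0\le Q(v)-Q(v-2v^i)=2\sum_{j\ne i}H(v^i,v^j).\tag{A.7}$$

Now reverse the moves of two players $i\ne j$ in that round. Since $f_i(x_0)=f_j(x_0)=0$, the maximized quantity changes by exactly $x_0^2\,\nabla^2\Phi(\sigma_t)(v^i,v^j)$, which must be nonpositive. As $V$ is finite and $\sigma_t$ is close to $p$, this implies $H(v^i,v^j)\le0$ for large $t$.

With (A.7), it follows that $H$ vanishes on $T_p\ne\{0\}$. This contradicts (R2) and proves the claim.

*Step 5: conclusion.* Choose an integer $J$ with $Jc\delta>2\bar Q+1$, and put $M=J(N+1)$. Suppose $t$ is large, play has followed $h$ and then stayed in $S_p$, and $|w_t|\le L$. By (A.6) and the claim, $M$ guided rounds lead to $Q(w_{t+M})>\bar Q$. They occur with conditional chance at least $\varepsilon^{NM}$.

Apply the conditional Borel–Cantelli lemma along each residue class modulo $M$. It shows that almost surely on $E$, if $|w_t|\le L$ infinitely often, then $Q(w_t)>\bar Q$ infinitely often. By (A.5), $E$ has chance 0. $\square$

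### Proof of Theorem 3

The matrix is symmetric and each column has distinct entries, so the game is tie-free. Strategy 1 strictly dominates 4, and it strictly dominates 3 once 4 is removed. So the equilibria are $(1,2)$, $(2,1)$ and the profile in which both players mix 1 and 2 equally.

The first two are strict. At the third, the four pure strategies pay $10,10,6,3/2$, and $8-12-12+8\ne0$. So (R1) and (R2) hold.

Strategy 3 is the best reply to 4, so it is optimal in round 1. Suppose $(3,3)$ has been followed by $k_1$ plays of $(1,1)$ and $k_2$ plays of $(2,2)$. Against any $n_t^{-i}+r\rho$, the advantage of strategy 1 over 3 is at least $3-r>0$. Its advantage over 2 lies in

$$2-4(k_1-k_2)+[-4r,4r].$$

For $r<1/2$, this forces strategy 1 when $k_1=k_2$, and strategy 2 when $k_1=k_2+1$. $\square$

### Proof of Theorem 4

Fix an integer $K\ge3$ with $r<\theta:=1-1/K$. Put $m=K^2+2$ and $\ell=m-K$. The *score* of a pure strategy is its payoff against the opponent's counts. We first construct periodic scores that force a cycle, then a potential, and finally a history that produces these scores.

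*Step 1: a coarse matrix.* For $1\le a\le m$ and $0\le b<m$, let

$$A(a,b)=\begin{cases}m-a&\text{if }b<\min(a,\ell),\\-K&\text{if }b\ge\max(a,\ell),\\0&\text{otherwise.}\end{cases}$$

The sums $\pi_a=\sum_{b<m}A(a,b)$ are

$$\pi_a=a(m-a)-K^2\quad(a\le\ell),\qquad \pi_a=(\ell-K)(m-a)\quad(a\ge\ell).$$

So $\pi_1=1$, $\pi_m=0$, $\pi_a>0$ for $a<m$, and $|\pi_{a+1}-\pi_a|\le m$.

For $m\le b<2m$, put $A(a,b)=-\pi_a/m$. All rows now sum to zero, and row $m$ is zero. Define vectors $U_t$, periodic in $t$ modulo $2m$, by

$$U_m(a)=-\theta(m-a),\qquad U_{t+1}=U_t+A(\cdot,t).$$

For distinct $a,t\in\{1,\dots,m\}$, put

$$\Delta=U_t(t)-U_t(a),\qquad D=\max_b\,[A(a,b)-A(t,b)].$$

We claim that $\Delta>rD$. In each case we show that $\Delta$ is at least $\theta$ times a positive upper bound on $D$. The columns $b\ge m$ contribute $(\pi_t-\pi_a)/m\le|a-t|$ to the maximum defining $D$.

If $a<t$, the two rows agree on $t\le b<m$. So $\Delta=\theta(t-a)$, and inspection of $A$ gives $D\le t-a$.

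If $a>t$, then $A(a,b)-A(t,b)$ is nonpositive for $b<t$ and zero for $a\le b<m$. For $t\le b<a$ it equals $J_b$, where $J_b=m-a$ if $b<\ell$ and $J_b=K$ otherwise. Hence

$$\Delta=\sum_{b=t}^{a-1}(J_b-\theta).$$

- If $a\le\ell$ or $t\ge\ell$, these $J_b$ all equal one number $J\ge K$. Then $\Delta\ge\theta J(a-t)\ge\theta\max(J,a-t)$, while $D\le\max(J,a-t)$.
- If $t<\ell\le a$, then $D\le\max(K,(\pi_t-\pi_a)/m)$. This bound is convex in $a\in[\ell,m]$ and $\Delta$ is affine there, so it suffices to check the endpoints. The previous case covers $a=\ell$. For $a=m$, use $K^2\ge\theta(m+K-1)$ and $\pi_t\le mt$:
$$\Delta=K^2-\theta(m-t)\ge\theta(K+t-1)\ge\theta\max(K,\pi_t/m).$$

This proves the claim. So for every column $b$, the vector $U_t+rA(\cdot,b)$ has the unique maximizer $t$ when $1\le t\le m$. It has the unique maximizer $m$ when $m\le t\le2m$, because then $U_t\le U_m$ and $U_t(m)=0$.

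*Step 2: splitting row $m$.* For $0\le k<m$, define a row vector $\delta_k$ of length $2m$ as follows. Its entry at $m+k$ is 1. Its other entries with $b\ge m$ are $-1/m^2$. Its entries with $b<m$ share the value in $(-1/m,0)$ that makes the sum zero.

For small $\gamma>0$, define a matrix $B$ with rows $1,\dots,2m$, and a vector $W_m$. For $a<m$, put $B(a,\cdot)=A(a,\cdot)$ and $W_m(a)=U_m(a)$. For $0\le j\le m$, put

$$B(m+j,\cdot)=-\sum_{k=j}^{m-1}\gamma^{k+1}\delta_k,\qquad W_m(m+j)=\Big(1-\frac2m\Big)\sum_{k=j}^{m-1}\gamma^{k+1}.$$

All rows of $B$ sum to zero, so $W_{t+1}=W_t+B(\cdot,t)$ defines periodic vectors $W_t$. From now on, row, column and time indices are read modulo $2m$. We claim that

$$W_t+rB(\cdot,b)\ \text{ has the unique maximizer }t,\quad\text{for all }t\text{ and }b.\tag{A.8}$$

For small $\gamma$, Step 1 settles all the required comparisons, except those among the rows $m,\dots,2m$ at times $m\le t\le2m$. At such a time, consider

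$$\gamma^{-k-1}\,[W_t(m+k+1)-W_t(m+k)].$$

If $t\le m+k$, this is at most $-(1-2/m)\le-\theta$. If $t>m+k$, it exceeds $1/m$. Adding $r\delta_k(b)\in[-r/m,r]$ does not change its sign in either case. So the entries increase up to row $t$ and decrease after it, which proves (A.8).

*Step 3: a potential.* Consider the symmetric game in which playing $a$ against $b$ pays $u(a,b)=B(a,b+m)$. Name the strategies $x_a=a$ for $0<a<m$, and $y_b=m+b$ for $0\le b\le m$. For small $\gamma$, the following lists rank them by nonincreasing payoff.

- Against $x_b$: first $y_0,\dots,y_m$, with $y_b$ moved to the end; then the $x_a$ by increasing $\pi_a$.
- Against $y_m$: first $y_1,\dots,y_m,y_0$; then the $x_a$ by increasing $\pi_a$.
- Against $y_b$ with $b<m$: first the $x_a$ with $b<\min(a,\ell)$, by increasing $a$; then $y_0,\dots,y_m$; then the other $x_a$ by decreasing $A(a,b)$. If $b>0$, then $x_b$ can be put last.

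Define a symmetric function $\Phi$ by giving distinct values to the unordered pairs of strategies, from high to low in the following order. Ties within a group are broken arbitrarily.

1. The pairs $\{x_a,y_b\}$ with $b<\min(a,\ell)$, by increasing $b$, and for equal $b$ by decreasing $u(x_a,y_b)$.
2. The pairs $\{y_b,y_{b'}\}$, by increasing $b+b'$, except that $\{y_0,y_m\}$ comes last.
3. The remaining pairs $\{x_a,y_b\}$ with $b\ne a$, ordered as in group 1.
4. The pairs $\{x_a,y_a\}$.
5. The pairs $\{x_a,x_{a'}\}$, by increasing $\pi_a+\pi_{a'}$.

Fixing one member of the pair reproduces the three lists above. So $u(a,b)>u(a',b)$ implies $\Phi(a,b)>\Phi(a',b)$.

Now replace $u$ by $u+\eta\Phi$ with small $\eta>0$. Restore the zero row sums by subtracting $\eta\sum_b\Phi(a,b)$ from each entry $(a,y_0)$. Column $y_0$ of $u$ had no ties, so its ranking is unaffected. The resulting game is tie-free and has ordinal potential $\Phi$.

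Recompute $B$ and the $W_t$ from this new $u$ and from $W_m$. Then add a small common vector to all $W_t$ so that $W_0$ and $W_m$ each have distinct entries. The finitely many strict inequalities in (A.8) survive these changes.

If the players have scores $W_t$ and $W_{t+m}$ and play $(t,t+m)$, their scores become $W_{t+1}$ and $W_{t+m+1}$.

*Step 4: entering the cycle.* Give each player one more strategy, $\star$. Against $\star$, let an old strategy $a$ pay $W_0(a)/R$ to player 1 and $W_m(a)/R$ to player 2, where $R$ is a large integer. Averaging (A.8) over $b$ shows that $W_t$ has the unique maximizer $t$. So for large $R$, (A.8) also holds for the new column.

Let $\star$ pay $Z>0$ against $\star$, where $Z$ exceeds the other payoffs against $\star$. Let it pay $-M$ against every old strategy, where $M$ is large and chosen last.

The game remains tie-free. To extend $\Phi$, put $(\star,\star)$ at the top. Put the profiles with exactly one $\star$ at the bottom, ordered by the payoff of the player who uses an old strategy. This is an ordinal potential, and each player has $2m+1=2K^2+5$ strategies.

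Playing $(\star,\star)$ for $R$ rounds is compatible, and gives the old strategies the scores $W_0$ and $W_m$. If the $r$ imaginary rounds are then assigned to an old strategy, $\star$ is worth only $RZ-rM$. So for large $M$, both moves in the profile $(0,m)$ are optimal.

Once that profile has been played, $\star$ is worth at most $(R+r)Z-M$ against any $n^{-i}_t+r\rho$, while the scores of the old strategies stay bounded along the cycle. By induction, $\star$ is never optimal again, and (A.8) forces the profiles $(t,t+m)$ for $t=1,2,\dots$ $\square$

### Proof of Theorem 5

The factor $5+4s^{i+2}$ is positive and does not depend on $s^i$. So the game is tie-free, with ordinal potential $-s^1s^2s^3$.

Let $X_t^i$ be the sum of the signs played by $i$ in the first $t$ rounds. Against independent opponents with means $\xi^k$, playing $s^i$ pays

$$-s^i\,\xi^{i+1}(4+5\xi^{i+2}).$$

As long as all $|\xi^k|<0.8$, the best reply is $-\operatorname{sign}\xi^{i+1}$, with a free choice if $\xi^{i+1}=0$. This rule is invariant under $\Psi(X)=-(X^3,X^1,X^2)$, and we describe states up to powers of $\Psi$.

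*A compatible path.* Best replies to $\nu_t$ are optimal by (1), and every move is optimal in round 1. So the opening

$$(+,+,+),\quad(-,-,-),\quad(+,+,-),\quad(-,+,-)$$

is compatible. It gives $X_4=(0,2,-2)$, and $\Psi(X_4)=(2,0,-2)$.

From a state $(a,0,-b)$ at time $t$, with $a,b>0$, playing $(-,+,-)$ for $a$ rounds obeys the sign rule. It leads to $(0,a,-a-b)$, whose image under $\Psi$ is $(a+b,0,-a)$. This *stage* changes $(\alpha,\beta)=(a/t,b/t)$ into

$$F(\alpha,\beta)=\Big(\frac{\alpha+\beta}{1+\alpha},\frac{\alpha}{1+\alpha}\Big).$$

Let $\mathcal B=[0.5,0.7]\times[0.3,0.45]$. Then $F(\frac12,\frac12)=(\frac23,\frac13)\in\mathcal B$, and

$$F(\mathcal B)\subset\Big[\frac8{15},\frac{23}{34}\Big]\times\Big[\frac13,\frac7{17}\Big]\subset\operatorname{int}\mathcal B.\tag{A.9}$$

During a stage, $X_t/t$ moves along a line segment, so its coordinates stay in $[-0.7,0.7]$. Repeating these stages therefore gives an infinite compatible history.

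*No escape.* Put $\kappa=\lfloor r\rfloor+1$. Call a state at time $t$ *standard* if, up to a power of $\Psi$, it equals $(a,\kappa,-b)$ with $(a/t,b/t)\in\mathcal B$. By (A.9), the path above is in a standard state $\kappa$ rounds after the start of every sufficiently late stage.

If $t$ is large and all $|X_t^k|\le0.75\,t$, then all means allowed by the IDM lie in $(-0.8,0.8)$. Player $i$ is then forced to play $-\operatorname{sign}X_t^{i+1}$ whenever $|X_t^{i+1}|\ge\kappa$.

So from a late standard state, $(-,+,-)$ is forced until $X^1=\kappa-1$. In the next $2\kappa-1$ rounds, players 1 and 2 remain forced whatever player 3 does, because $X^2$ and $-X^3$ are of order $t$. After these rounds, $X^1=-\kappa$.

Throughout, play stays within a distance depending only on $r$ of the stage from $(a,0,-b)$. So the bound $0.75\,t$ remains valid, and by (A.9) the new state is standard again.

Every compatible continuation of a late standard state therefore repeats this pattern forever. In each repetition, one coordinate of $X_t/t$ passes from absolute value at least $1/2$ to zero. So the frequencies do not converge. $\square$
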